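# A GEODESIC CRITERION FOR COERCIVE HAMILTON-JACOBI EQUATIONS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $u+H(x,\nabla u)=0$, with $H$ continuous and coercive, in an arbitrary bounded open set $\Omega\subset R^N$, under the condition that $u$ be a supersolution up to the boundary. We give a condition on $\Omega$ which is necessary and sufficient for comparison between continuous subsolutions and bounded lower semicontinuous supersolutions to hold for all $H$ quasiconvex in the gradient. When the geodesic distance of $\Omega$ is uniformly continuous, the condition says that $\Omega$ and $\overline\Omega$ have the same geodesic distance, and it is equivalent to unique solvability of all these equations.

For $N\ge2$ we then find all coercive $H(p)$ for which this criterion guarantees uniqueness for $u+H(\nabla u)=f$, whatever the continuous function $f$. They are the quasiconvex ones or, if $\Omega$ is required to be the interior of its closure, those whose sublevel sets contain the boundary of their convex hull. For $N\ge 3$, every coercive double-well Hamiltonian gives a continuum of solutions for a suitable $f$ in a suitable polyhedron.

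## I. INTRODUCTION

We consider the Hamilton-Jacobi equation

$$u+H(x,\nabla u)=0\quad\text{in }\Omega,\tag{1}$$

where $\Omega$ is a bounded open subset of $R^N$ and $H$ is continuous and coercive. A *constrained solution* of (1) is a function $u\in C(\overline\Omega)$ which is a viscosity subsolution in $\Omega$ and a viscosity supersolution on $\overline\Omega$. Our aim is to find out in which open sets these conditions determine $u$.

The notion comes from optimal control with state constraints and is due to H. M. Soner [15]. I. Capuzzo-Dolcetta and P.-L. Lions [3] developed it for general Hamiltonians. They showed that a continuous maximal subsolution is always a constrained solution, and proved the converse in smooth or strictly starshaped domains. For coercive $H$ their argument uses no convexity, and they observe that the smoothness of $\Omega$ can be weakened. One may ask how far, and whether the answer depends on $H$.

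The results known to us give sufficient conditions. For general Hamiltonians the usual one is Soner's interior cone condition; see Y. Kim, H. V. Tran and S. N. T. Tu [11]. For convex coercive Hamiltonians, H. Ishii and H. Mitake [9] and H. Mitake [13] allow boundaries which are locally graphs, not necessarily Lipschitz. Control problems in stratified sets are treated by C. Hermosilla and H. Zidani [7] and by G. Barles and E. Chasseigne [2], with additional inequalities on the boundary strata. H. Frankowska and S. Plaskacz [5] study semicontinuous solutions under assumptions linking the constraint to the dynamics. In the metric theory of Y. Giga, N. Hamamuki and A. Nakayasu [6], the subsolution inequality along all curves is part of the definition. Here nothing is required of subsolutions on $\partial\Omega$ except continuity.

In §II we introduce a condition (G) on $\Omega$. If the geodesic distance of $\Omega$ is uniformly continuous, (G) means that paths cannot be shortened by allowing them to meet $\partial\Omega$.

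In §III we prove that (G) is necessary for comparison for the eikonal equations $u+|\nabla u|=f$, and sufficient for all coercive quasiconvex Hamiltonians. When $\Omega$ is the interior of its closure, it is sufficient for a larger class, which we call *outer convex* and which contains all coercive Hamiltonians $H(x,|p|)$. The Cauchy problem is treated as well. In §IV, assuming that the geodesic distance is uniformly continuous, we deduce a necessary and sufficient condition for existence and uniqueness.

§V shows that, for $N\ge2$ and Hamiltonians $H(p)-f(x)$, neither class can be enlarged by a single function $H(p)$. The domains built there are complements of metrically removable sets, in the sense of S. Kalmykov, L. V. Kovalev and T. Rajala [10], with small holes added when needed. D. Pokorný and M. Rmoutil [14] studied the related question of sets off which a nonconvex function can be locally convex.

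Finally, §VI shows that the failure does not require an intricate boundary. In dimension three, a double-well Hamiltonian has a continuum of constrained solutions in a pyramid which satisfies (G) and is a Lipschitz domain except at its apex.

We do not obtain a geometric description of the domains in which uniqueness holds for all coercive Hamiltonians.

## II. ELEMENTARY PROPERTIES

Throughout, $\Omega$ is a nonempty bounded open set, and we assume

**(H1)** $H\in C(\overline\Omega\times R^N)$, and $H(x,p)\to+\infty$ as $|p|\to\infty$, uniformly in $x$.

For $v$ defined on $\overline\Omega$ and $y\in\overline\Omega$, the subdifferential $D^-v(y)$ is the set of $p$ such that
$$v(x)\ge v(y)+p\cdot(x-y)+o(|x-y|)\quad\text{as }x\to y,\ x\in\overline\Omega,$$
and $D^+u=-D^-(-u)$. We use the standard facts of the theory [1] freely. In particular, these sets can be described by $C^1$ test functions, and a continuous function whose superdifferentials are bounded by $L$ in an open set is locally $L$-Lipschitz there.

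**Definition.** A *subsolution* of (1) is a function $u\in C(\overline\Omega)$ such that $u(x)+H(x,p)\le0$ for $x\in\Omega$, $p\in D^+u(x)$. A *supersolution* is a bounded lower semicontinuous function $v$ on $\overline\Omega$ such that $v(y)+H(y,p)\ge0$ for $y\in\overline\Omega$, $p\in D^-v(y)$. We say that *comparison holds* if $u\le v$ for every such pair.

**Definition.** A continuous coercive function $F$ on $R^N$ is *quasiconvex* if the sets $\{F\le c\}$ are convex. It is *outer convex* if each of these sets contains the boundary, in $R^N$, of its convex hull.

Quasiconvex functions are outer convex. So is $\Phi(G(p))$, if $G$ is convex and coercive and $\Phi$ is any continuous function tending to $+\infty$ at $+\infty$. Indeed, if $g$ is the maximum of $G$ on a sublevel set $A$, then $\partial\{G\le g\}\subset A\subset\{G\le g\}$.

For $X=\Omega$ or $X=\overline\Omega$, let $d_X(x,y)\in[0,\infty]$ be the infimum of the lengths of the curves joining $x$ to $y$ in $X$. By Ascoli's theorem, $d_{\overline\Omega}$ is lower semicontinuous and the infimum defining it is attained when finite. Our two conditions on $\Omega$ are the following.

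**(G)** Every $\varphi\in C(\overline\Omega)$ which is locally 1-Lipschitz in $\Omega$ satisfies $|\varphi(x)-\varphi(y)|\le d_{\overline\Omega}(x,y)$ for $x,y\in\overline\Omega$.

**(W)** $d_\Omega(x,y)\le\omega(|x-y|)$ for $x,y\in\Omega$, where $\omega$ is continuous and $\omega(0)=0$.

Condition (W) will not be needed for the comparison results.

**Proposition II.1.** *If (W) holds, then (G) is equivalent to*
$$d_\Omega=d_{\overline\Omega}\quad\text{on }\Omega\times\Omega.\tag{2}$$

*Proof.* By (W), $d_\Omega(y,\cdot)$ extends continuously to $\overline\Omega$. Applying (G) to this function gives $d_\Omega\le d_{\overline\Omega}$, hence (2). Conversely, (W) and lower semicontinuity give $d_{\overline\Omega}(x,y)\le\omega(|x-y|)$ on $\overline\Omega\times\overline\Omega$, so $d_{\overline\Omega}$ is continuous. Under (2), the inequality in (G) holds in $\Omega$, and it extends to $\overline\Omega$ by continuity. □

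We say that $\Omega$ has the *segment property* at $x\in\partial\Omega$ if there are $e\in R^N$ and $r>0$ such that $y+te\in\Omega$ for $y\in\overline\Omega\cap B(x,r)$ and $0<t<r$.

**Example II.1.** If the segment property holds at all boundary points, then (G) holds. Indeed, along a curve $\gamma$ in $\overline\Omega$, the function $\varphi(\gamma)$ is locally the limit of $\varphi(\gamma+te)$.

**Example II.2.** Suppose $\overline\Omega$ is the union of the closures of finitely many convex open subsets of $\Omega$, as is the case for a polyhedron. Then $|\varphi(z)-\varphi(y)|\le|z-y|$ for each $y\in\overline\Omega$ and all $z\in\overline\Omega$ close enough to $y$. This implies (G).

**Example II.3.** Let $F\subset(0,1)$ be compact and nowhere dense, with measure $|F|>1/\sqrt2$, and let $\Omega=(0,1)^2\setminus(F\times F)$. Horizontal and vertical paths show that $d_\Omega(x,y)\le\sqrt2|x-y|$. The function $|F\cap(0,x_1)|+|F\cap(0,x_2)|$ is locally 1-Lipschitz in $\Omega$ and increases by more than $\sqrt2$ along the diagonal. So (W) holds and (G) fails.

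Although (G) involves only the Euclidean norm, it carries every convex constraint on the gradient to the boundary.

**Lemma II.1.** *Assume (G). Let $B$ be an open ball, $C$ a nonempty compact convex set, and $\sigma(\xi)=\max_{p\in C}p\cdot\xi$. If $u\in C(\overline\Omega)$ and $D^+u(x)\subset C$ for $x\in\Omega\cap B$, then*
$$u(\gamma(0))-u(\gamma(\tau))\le\int_0^\tau\sigma(-\dot\gamma)\,dt\tag{3}$$
*for every Lipschitz curve $\gamma:[0,\tau]\to\overline\Omega\cap B$.*

*Proof.* Let $q\notin C$ and $R_q=\max_{p\in C}|p-q|$. The function $\varphi=(u-q\cdot x)/R_q$ is locally 1-Lipschitz in $\Omega\cap B$. If $z\in\overline\Omega$ and $\overline B(z,2\rho)\subset B$, then
$$\max\big\{\varphi(z)-\rho,\ \min\{\varphi(x),\ \varphi(z)+\rho-|x-z|\}\big\}$$
equals $\varphi$ near $z$ and is constant outside $B(z,2\rho)$, so (G) applies to it. Hence $u\circ\gamma$ is Lipschitz and, with $\xi=-\dot\gamma$,
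$$-(u\circ\gamma)'\le q\cdot\xi+R_q|\xi|\quad\text{a.e.}$$
Outside one null set this holds for a countable dense set of $q\notin C$, and so for all of them. For $\xi\neq0$, take $q=-\lambda\xi$ and let $\lambda\to+\infty$. The right side tends to $\sigma(\xi)$, and (3) follows. □

## III. COMPARISON RESULTS

Our structure assumption concerns boundary points only.

**(H2)** At each $x\in\partial\Omega$, at least one of the following holds:

(a) $H(x,\cdot)$ is quasiconvex;

(b) $H(x,\cdot)$ is outer convex and $x$ is not an interior point of $\overline\Omega$;

(c) $\Omega$ has the segment property at $x$.

Case (c) is handled by the translation argument of [15, 3]. We include it so that the three cases may be mixed.

**Theorem III.1** (The stationary problem). *Assume (H1), (H2) and (G). Then comparison holds for (1).*

**Theorem III.2** (The Cauchy problem). *Assume (G). Let $H\in C(\overline\Omega\times[0,T]\times R^N)$ satisfy (H1) uniformly in $t$, (H2) for each $t$, and*
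$$H(x,t,p)-H(x,s,p)\le m(t-s)\quad\text{for }s\le t,\tag{4}$$
*where $m$ is nondecreasing and $m(0+)=0$. Let $u\in C(\overline\Omega\times[0,T])$ be a viscosity subsolution of $u_t+H(x,t,\nabla u)=0$ in $\Omega\times(0,T)$. Let $v$ be bounded and lower semicontinuous on $\overline\Omega\times[0,T]$, and a viscosity supersolution on $\overline\Omega\times(0,T)$. If $u\le v$ at $t=0$, then $u\le v$ on $\overline\Omega\times[0,T)$.*

**Theorem III.3** (Necessity). *If comparison holds for*
$$u+|\nabla u|=f\quad\text{in }\Omega\tag{5}$$
*for every Lipschitz function $f$, then (G) holds.*

**Remarks.** (i) Thus, in any bounded open set, comparison for the equations (5) implies comparison for all equations satisfying (H1) and (H2).

(ii) Uniqueness for the Cauchy problem under (4), in a smooth domain, is left open after Theorem IV.2 of [3]. Theorem III.2 gives it for Hamiltonians which are coercive on all of $\overline\Omega$ and independent of $u$.

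The first two theorems rest on a local statement.

**Proposition III.1.** *Assume (H1), (H2) and (G). Let $x_0\in\overline\Omega$, $r>0$ and $c_1<c_2$. Let $u\in C(\overline\Omega)$, and let $v$ be bounded and lower semicontinuous on $\overline\Omega$. Suppose that*
$$\begin{aligned}&H(x,p)\le c_1&&\text{if }x\in\Omega\cap B(x_0,r),\ p\in D^+u(x),\\ &H(y,q)\ge c_2&&\text{if }y\in\overline\Omega\cap B(x_0,r),\ v(y)<v(x_0)+r,\ q\in D^-v(y).\end{aligned}\tag{6}$$
*Then $u-v$ has no local maximum at $x_0$ relative to $\overline\Omega$.*

*Proof.* Suppose that it has. Choose $c\in(c_1,c_2)$ and let $A=\{H(x_0,\cdot)\le c\}$, a compact set. After decreasing $r$, we may assume that $x_0$ is a maximum point on $\overline\Omega\cap B(x_0,r)$ and, by (H1), that for some $\eta>0$
$$p\in A,\qquad \operatorname{dist}(q,A)\ge2\eta\qquad\text{for all }p,q\text{ as in (6)}.\tag{7}$$
The set $A$ is nonempty, since $D^+u$ is nonempty on a dense subset of $\Omega$.

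Suppose first that (c) holds at $x_0$, or that $x_0\in\Omega$, in which case we put $e=0$. Maximize
$$u(x)-v(y)-|y-x_0|^2-\frac1\varepsilon|x-y-te|^2$$
over $x\in\overline\Omega$ and $y\in\overline\Omega\cap\overline B(x_0,r/2)$. If $t>0$ is small and then $\varepsilon$ is small, the maximum points have $y$ close to $x_0$, $v(y)$ close to $v(x_0)$, and $x\in\Omega\cap B(x_0,r)$. With $p=2(x-y-te)/\varepsilon$ we get $p\in D^+u(x)$ and $p-2(y-x_0)\in D^-v(y)$, which contradicts (7).

In cases (a) and (b), let $C$ be the convex hull of $A$ and $\sigma$ its support function. Then $\partial C\subset A$. We shall construct a curve in $\overline\Omega$ along which $v$ decreases faster than (3) allows for $u$. The curve follows the slopes of an inf-convolution, a device used by F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin [4]. The point here is that a slope which starts outside $C$ cannot cross $\partial C$.

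*Step 1: slopes.* For $x\in R^N$ set
$$v_\varepsilon(x)=\min_{y\in\overline\Omega}\Big\{v(y)+\frac{|x-y|^2}{2\varepsilon}\Big\}.$$
Call $q=(x-y)/\varepsilon$ a *slope at* $x$ if $y$ is a minimum point. Then $q\in D^-v(y)$ and
$$v_\varepsilon(x')\le v_\varepsilon(x)+q\cdot(x'-x)+\frac{|x'-x|^2}{2\varepsilon}\quad\text{for all }x'.\tag{8}$$
Call $x$ *admissible* if $|x-x_0|<r/2$ and $v_\varepsilon(x)<v(x_0)+r$. At such a point $|x-y|=O(\sqrt\varepsilon)$ and $v(y)<v(x_0)+r$, so (7) applies when $\varepsilon$ is small. Since $\partial C\subset A$, every slope $q$ at an admissible point satisfies
$$q\notin C\ \Longrightarrow\ \operatorname{dist}(q,C)\ge2\eta.\tag{9}$$

*Step 2: the initial point.* Fix $R>1+\max_C|p|$ and $0<\delta<\tau<r/(4R)$. We claim that, for $\varepsilon$ small, there is a point $z_0$ having a slope outside $C$ and such that
$$|z_0-x_0|\le\delta,\qquad v_\varepsilon(z_0)\le v(x_0)+R\delta.\tag{10}$$
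In case (a) we have $C=A$, and $z_0=x_0$ will do by (7).

In case (b), choose a point $x_0+\ell\nu\notin\overline\Omega$ with $|\nu|=1$ and $0<\ell\le\delta$. At this point $v_\varepsilon\to+\infty$ as $\varepsilon\to0$. Hence, for $\varepsilon$ small, $v_\varepsilon(x_0+s\nu)-Rs$ attains its minimum over $[0,\ell]$ at some $s<\ell$. The point $z_0=x_0+s\nu$ satisfies (10). By (8), any slope $q$ at $z_0$ has $q\cdot\nu\ge R$, so $q\notin C$.

*Step 3: the descent.* Put $h=\varepsilon\eta$, and take $\varepsilon$ such that $n=\tau/h$ is an integer. Suppose that $k<n$ and that $z_k$ is admissible and has a slope $q_k\notin C$. By (9) there is a unit vector $\xi_k$ with $q_k\cdot\xi_k\ge\sigma(\xi_k)+2\eta$. Set $z_{k+1}=z_k-h\xi_k$. By (8),
$$v_\varepsilon(z_{k+1})\le v_\varepsilon(z_k)-h(\sigma(\xi_k)+\eta).\tag{11}$$
Since $|\sigma(\xi_j)|\le R$, (10), (11) and the choice of $\tau$ show that $z_{k+1}$ is admissible.

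Let $q_{k+1}$ be any slope at $z_{k+1}$. Adding the inequalities (8) written from $z_k$ to $z_{k+1}$ and from $z_{k+1}$ to $z_k$, we find
$$q_{k+1}\cdot\xi_k\ge q_k\cdot\xi_k-h/\varepsilon\ge\sigma(\xi_k)+\eta.$$
Thus $q_{k+1}\notin C$, and the construction continues up to $z_n$.

*Step 4: the limit.* The polygonal line $\gamma_\varepsilon$ with $\gamma_\varepsilon(kh)=z_k$ has unit speed, lies within $O(\sqrt\varepsilon)$ of $\overline\Omega$, and satisfies
$$v_\varepsilon(\gamma_\varepsilon(\tau))+\int_0^\tau\sigma(-\dot\gamma_\varepsilon)\,dt\le v(x_0)+R\delta-\eta\tau.$$
Let $\delta\to0$, with $\varepsilon\to0$ small enough in terms of $\delta$. A subsequence converges uniformly to a 1-Lipschitz curve $\gamma$ in $\overline\Omega\cap B(x_0,r)$ with $\gamma(0)=x_0$. Since $v$ is lower semicontinuous and $\sigma$ is convex,
$$v(\gamma(\tau))+\int_0^\tau\sigma(-\dot\gamma)\,dt\le v(x_0)-\eta\tau.$$
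Together with (3), this gives $(u-v)(\gamma(\tau))\ge(u-v)(x_0)+\eta\tau$, a contradiction. □

*Proof of Theorem III.1.* If $u-v$ has a positive maximum at $x_0$, choose $-u(x_0)<c_1<c_2<-v(x_0)$. Then (6) holds for small $r$, contradicting the proposition. □

*Proof of Theorem III.2.* We reduce to the stationary case by regularizing in time, in the spirit of P.-L. Lions and P. E. Souganidis [12]. If the conclusion fails, then $u-v-\theta/(T-t)$ is positive at some $(\bar x,\bar t)$ for some $\theta>0$. For $2h\le t\le T-2h$ put
$$u^h(x,t)=\max_{0\le s\le T}\Big\{u(x,s)-\frac{(t-h-s)^2}{h^3}\Big\},\qquad v_h(x,t)=\min_{0\le s\le T}\Big\{v(x,s)+\frac{(t+h-s)^2}{h^3}\Big\}.$$
For small $h$ the optimal $s$ lie in $(t-2h,t)$ and $(t,t+2h)$ respectively. By (4), $u^h$ is a subsolution with right side $m(2h)$, and $v_h$ is a supersolution with right side $-m(2h)$.

Consider $u^h-v_h-\theta/(T-t)$. At $(\bar x,\bar t-h)$ it is bounded below by a positive constant as $h\to0$. Its suprema at $t=2h$ and $t=T-2h$ have nonpositive upper limits. We may therefore fix $h$ so that it has a maximum point $(x_0,t_0)$ with $2h<t_0<T-2h$, and so that $2m(2h)<\theta/T^2$.

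The functions $u^h+t^2/h^3$ and $-v_h+t^2/h^3$ are convex in $t$. Hence $a=\partial_tu^h(x_0,t_0)$ and $b=\partial_tv_h(x_0,t_0)$ exist, and $a-b\ge\theta/T^2$. Moreover, if $(q,\beta)\in D^-v_h(y,t)$, then
$$v_h(y,t+k)\le v_h(y,t)+\beta k+k^2/h^3.$$
By lower semicontinuity, this forces $\beta\to b$ when $(y,t,v_h(y,t))\to(x_0,t_0,v_h(x_0,t_0))$. In the same way, the time components of the superdifferentials of $u^h$ tend to $a$.

Penalizing by a large multiple of $(t-t_0)^2$ shows that every element of $D^-[v_h(\cdot,t_0)](y)$ is a limit of space components of subdifferentials of $v_h$, at points which converge to $(y,t_0)$ together with the values of $v_h$. The analogous statement holds for $u^h$. Consequently $u^h(\cdot,t_0)$ and $v_h(\cdot,t_0)$ satisfy (6) for $H(\cdot,t_0,\cdot)$ and small $r$, whenever
$$-a+m(2h)<c_1<c_2<-b-m(2h).$$
Such constants exist, and the proposition is contradicted. □

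*Proof of Theorem III.3.* Let $\varphi$ be as in (G), $y_0\in\overline\Omega$ and $\varepsilon>0$. Choose $\delta>0$ such that $\varphi<\varphi(y_0)+\varepsilon$ on $\overline\Omega\cap B(y_0,\delta)$, and set
$$f=\min\{1,|x-y_0|/\delta\},\qquad u=1-e^{-(\varphi-\varphi(y_0)-\varepsilon)^+},\qquad v=1-e^{-d_{\overline\Omega}(y_0,\cdot)}.$$
We have $u+|\nabla u|\le1$ in $\Omega$, and $u=0$ in the open set where $f<1$. So $u$ is a subsolution of (5).

The supersolution inequality for $v$ is obvious at $y_0$ and where $v=1$. At any other point $y$, moving back by a length $s$ along a shortest curve from $y_0$ decreases $v$ by $(1-v(y))(e^s-1)$. Hence $|p|\ge1-v(y)$ for $p\in D^-v(y)$, and $v$ is a supersolution.

Comparison gives $\varphi-\varphi(y_0)-\varepsilon\le d_{\overline\Omega}(y_0,\cdot)$. Since $y_0$ and $\varepsilon$ are arbitrary, (G) follows. □

## IV. EXISTENCE AND UNIQUENESS

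**Theorem IV.1.** *Assume (W). The following are equivalent:*

(i) *$d_\Omega=d_{\overline\Omega}$ on $\Omega\times\Omega$;*

(ii) *equation (5) has exactly one constrained solution for every $f\in C(\overline\Omega)$;*

(iii) *equation (1) has exactly one constrained solution for every $H$ satisfying (H1) and (H2).*

We use Perron's method, due in this setting to H. Ishii [8], together with the argument of Theorem II.1 of [3].

**Lemma IV.1.** *Assume (H1) and (W), and let $v$ be a supersolution of (1). The supremum of the subsolutions lying below $v$ is a constrained solution. In particular, (1) has a constrained solution, and it has only one if and only if comparison holds.*

*Proof.* Some constant $-M$ is a subsolution below $v$, so it suffices to consider subsolutions $w\ge-M$. By (H1) these are locally $L$-Lipschitz in $\Omega$ with a common $L$, and by (W) they are equicontinuous. Their supremum $u$ is therefore a subsolution.

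Let $y\in\overline\Omega$ and $p\in D^-u(y)$, and suppose that $u(y)+H(y,p)<0$. Then $u(y)<v(y)$, since otherwise $p\in D^-v(y)$. Put
$$\psi(x)=u(y)+p\cdot(x-y)+\theta(r/2-|x-y|).$$
For small $\theta>0$ and then small $r>0$, the function $\psi$ is a subsolution in $\Omega\cap B(y,r)$, lies below $v$ on $\overline\Omega\cap B(y,r)$, and lies strictly below $u$ on $\overline\Omega\cap\partial B(y,r)$. Replacing $u$ by $\max(u,\psi)$ in the ball contradicts its maximality. Thus $u$ is a constrained solution.

Large constants are supersolutions, so a constrained solution exists. Comparison implies uniqueness. If instead a subsolution $w$ exceeds a supersolution $v$ somewhere, the construction applied to $v$ and to a large constant above $w$ gives two different constrained solutions. □

*Proof of Theorem IV.1.* By Proposition II.1, (i) is equivalent to (G). Theorem III.1 and the lemma show that (i) implies (iii), which contains (ii). The lemma and Theorem III.3 show that (ii) implies (i). □

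## V. OPTIMALITY OF THE ASSUMPTIONS ON THE HAMILTONIAN

In this section $N\ge2$, the function $H\in C(R^N)$ is coercive, and the equation is

$$u+H(\nabla u)=f\quad\text{in }\Omega.\tag{12}$$

**Theorem V.1.** (1) *If $H$ is not quasiconvex, there are a Lipschitz function $f$ and a domain $\Omega$, dense in a ball and with $d_\Omega(x,y)=|x-y|$, for which (12) has at least two constrained solutions.*

(2) *If $H$ is not outer convex, there are a Lipschitz function $f$ and a bounded domain $\Omega$, equal to the interior of its closure and with $d_\Omega(x,y)=d_{\overline\Omega}(x,y)\le C_N|x-y|$ in $\Omega$, for which (12) has at least two constrained solutions.*

*In both cases $\partial\Omega$ has measure zero.*

Together with Theorem IV.1, this gives the following characterization.

**Corollary V.1.** *Equation (12) has a unique constrained solution for all $f\in C(\overline\Omega)$ and all bounded domains satisfying (W) and (2) if and only if $H$ is quasiconvex. If the domains are also required to be the interior of their closure, this holds if and only if $H$ is outer convex.*

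To construct the subsolution we start from a concave piecewise affine function, which violates the viscosity inequality only on its ridges, and open more and more passages through the ridges.

Fix a bounded open set $O\subset R^N$. Let $\mathcal P$ be the class of continuous functions on $R^N$ which are affine, with gradient in $O$, on each cell of some finite arrangement of hyperplanes. For $w\in\mathcal P$, let $\mathcal G(w)$ be the interior of $\{x: D^+w(x)\subset O\}$.

**Lemma V.1.** *Suppose that near $z$ the function $w\in\mathcal P$ is the minimum of two distinct affine functions which agree at $z$. Let $\nu$ be a unit vector transversal to the hyperplane on which they agree. There is a constant $K$ such that, for all small $r>0$, some $\tilde w\in\mathcal P$ has the following properties: $\tilde w=w$ outside $B(z,r)$, $|\tilde w-w|\le Kr$, and the points $z\pm2r\nu$ are joined in $\mathcal G(\tilde w)$ by a curve of length at most $Kr$.*

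*Proof.* Choose coordinates $x=(x',x_N)$ in which $z=0$ and $w=w(0)+q\cdot x-\mu|x_N|$ near $0$, where $\mu>0$. Fix $\delta>0$ such that $\overline B(q\pm\mu e_N,\mu\delta)\subset O$. With $e_1$ the first basis vector of $R^{N-1}$, put
$$\alpha=\delta(2-|x'+e_1|_\infty)^+,\qquad\beta=\delta(2-|x'-e_1|_\infty)^+,$$
$$g=\max\big\{\min(x_N,-x_N-\beta),\ \min(x_N-\alpha,-x_N)\big\}.$$
The function $g$ is piecewise affine, with gradients within $\delta$ of $\pm e_N$. It equals $-|x_N|$ wherever $\alpha\beta=0$, and also outside the open set $V=\{-\beta/2<x_N<\alpha/2\}$. Hence $g=-|x_N|$ outside some ball $B(0,\rho)$.

In $V$ we have $g=\max(-x_N-\beta,\ x_N-\alpha)$. A superdifferential of a maximum is a superdifferential of each function attaining it. So in $V$ every element of $D^+g$ is within $\delta$ of $e_N$ or of $-e_N$.

Consider the broken line
$$x'=se_1,\qquad x_N=-\tfrac\delta2\max\{-1,\min(1,s)\},\qquad s\in R.$$
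For $|s|\le1$ we have $\alpha=\delta(1-s)$ and $\beta=\delta(1+s)$, so this part of the line lies in $V$. Near a point with $|s|>1$ we have $\alpha\beta=0$ and $x_N\ne0$, so $\nabla g=\pm e_N$. The line connects the two sets $\{\pm x_N>0,\ |x|>\rho\}$, each of which is connected because $N\ge2$. Therefore the points $\pm2\rho\nu$ are joined by a rectifiable curve near which all elements of $D^+g$ are within $\delta$ of $\pm e_N$.

It now suffices to rescale this curve by $\lambda=r/\rho$ and to take $\tilde w=w+\mu(\lambda g(x/\lambda)+|x_N|)$. □

**Lemma V.2.** *Let $b$ belong to the convex hull of $O$. There is $\kappa>0$ such that, for every ball $Q=B(0,\rho)$, there are a Lipschitz function $u$ on $R^N$ and an open set $\Omega_0\subset Q$ of full measure in $Q$ satisfying*
$$D^+u\subset O\ \text{ in }\Omega_0,\qquad d_{\Omega_0}(x,y)=|x-y|,\tag{13}$$
$$u(0)\ge-1,\qquad u(x)\le b\cdot x+1-\kappa|x|.\tag{14}$$

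*Proof.* Since $O$ is open, $b$ is interior to the convex hull of finitely many points $a_i\in O$. Thus $w_0=\min_i a_i\cdot x$ belongs to $\mathcal P$, and $w_0\le b\cdot x-\kappa|x|$ for some $\kappa>0$.

Let $(x_n,y_n)$ be a dense sequence in $Q\times Q$. Starting from $w_0$ and $F_0=\emptyset$, we construct $w_n\in\mathcal P$ and compact sets $F_n\subset Q\cap\mathcal G(w_n)$.

Given $w_{n-1}$ and $F_{n-1}$, choose a segment in $Q$ whose ends are within $1/n$ of $x_n$ and $y_n$, and which is in general position with respect to the hyperplanes of $w_{n-1}$. Near each crossing point, $w_{n-1}$ is affine, or a maximum of two distinct affine functions, or a minimum of two. Points of the first two kinds belong to $\mathcal G(w_{n-1})$. So the segment lies in $\mathcal G(w_{n-1})$ except at finitely many points, none of them in $F_{n-1}$, and Lemma V.1 applies at each.

We apply it in disjoint small balls away from $F_{n-1}$. This gives $w_n\in\mathcal P$ such that $w_n=w_{n-1}$ near $F_{n-1}$ and $|w_n-w_{n-1}|\le2^{-n}$. It also gives a curve $\Gamma_n\subset Q\cap\mathcal G(w_n)$ joining the ends of the segment, of length at most $|x_n-y_n|+3/n$. Since $\mathcal G(w_n)$ is open and has null complement, we can choose a compact set $F_n\subset Q\cap\mathcal G(w_n)$ whose interior contains $F_{n-1}\cup\Gamma_n$ and has measure at least $|Q|-1/n$.

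The $w_n$ are uniformly Lipschitz and converge uniformly to a function $u$ with $|u-w_0|\le1$, which gives (14). Let $\Omega_0$ be the union of the interiors of the $F_n$. Since $u=w_n$ on $F_n$, we have $D^+u\subset O$ in $\Omega_0$. Given $x,y\in\Omega_0$, a subsequence of the curves $\Gamma_n\subset\Omega_0$ has ends tending to $x,y$ and lengths tending to $|x-y|$. This proves (13). □

*Proof of Theorem V.1. Step 1: the levels.* In case (1), choose $c_0$ and a point $b$ in the convex hull of $A=\{H\le c_0\}$ but not in $A$. Then choose $c_0<c<c'<H(b)$.

In case (2), we can take $b\notin A$ on the boundary of the convex hull. Let $e$ be a unit vector with $e\cdot(p-b)\le0$ for $p\in A$. The ray $\{b+te:t\ge0\}$ does not meet $A$. By coercivity and continuity, there are $c_0<c<c'$ and $\delta>0$ such that
$$H(b+te+q)\ge c'\quad\text{for }t\ge0,\ |q|\le\delta.\tag{15}$$

In both cases we apply Lemma V.2 with $O=\{H<c\}$, taking $\rho$ so large that
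$$\kappa\rho\ge2+c'-\min H.\tag{16}$$
We shall find a domain $\Omega\subset\Omega_0$ with the stated geometric properties and with $0\in\overline\Omega$, and a Lipschitz function $v\ge b\cdot x$ with $v(0)=0$, such that
$$H(p)\ge c'\quad\text{for }y\in\overline\Omega\cap Q,\ p\in D^-v(y).\tag{17}$$
In case (1) we simply take $\Omega=\Omega_0$ and $v=b\cdot x$. Steps 2 and 3 deal with case (2).

*Step 2: the holes.* Take an orthonormal basis $\nu_1,\dots,\nu_N$ with no vector parallel to $e$. By coercivity, for $T$ large,
$$H(b+Te+s\nu_i)\ge c'\quad\text{for all }s\in R\text{ and all }i.\tag{18}$$
Let
$$\zeta(x)=\max\{0,\min(Te\cdot x,\ 1-\delta|x|)\}.$$
This function is supported in $\overline B(0,1/\delta)$, and its gradient lies a.e. in the convex set $\Sigma=[0,Te]+\overline B(0,\delta)$. Choose a closed cube $E$, with faces normal to the $\nu_i$, inside the open set $\{0<Te\cdot x<1-\delta|x|\}$, where $\nabla\zeta=Te$.

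Since $\Omega_0$ is dense in $Q$, there are distinct points $z_j\in\Omega_0\setminus\{0\}$ whose set of limit points is $\overline Q\setminus\Omega_0$. Choose $r_j>0$, with $\sum r_j<\infty$, so that the balls $B_j=\overline B(z_j,r_j/\delta)$ are disjoint and contained in $\Omega_0\setminus\{0\}$. A compact subset of $\Omega_0$ meets only finitely many of them. Set
$$E_j=z_j+r_jE,\qquad\Omega=\Omega_0\setminus\bigcup_jE_j,\qquad v=b\cdot x+\sum_jr_j\,\zeta\Big(\frac{x-z_j}{r_j}\Big).$$
Then $\Omega$ is open, and $\overline\Omega$ is the intersection of the sets $K_n=\overline Q\setminus\bigcup_{j\le n}\operatorname{int}E_j$. The boundary of $\Omega$ consists of $\overline Q\setminus\Omega_0$ and the $\partial E_j$. It has measure zero, and each of its points is a limit of interior points of the cubes. Hence $\Omega$ is the interior of its closure.

The subdifferentials of $v$ in $R^N$ lie in $b+\Sigma$, where $H\ge c'$ by (15). Now let $y\in\partial E_j$ with $j\le n$. Near $y$ the function $v$ is affine with gradient $b+Te$, and $K_n$ contains a neighborhood of $y$ in a hyperplane normal to some $\nu_i$. So the subdifferential of $v$ at $y$ relative to $K_n$ lies on one of the lines in (18). Thus (17) holds with $K_n$ in place of $\overline\Omega$.

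If $\phi\in C^1(R^N)$ and $v-\phi$ has a strict local minimum on $\overline\Omega$ at $y\in Q$, then it has local minima on $K_n$ at points tending to $y$. This proves (17).

*Step 3: the distances.* Let $x,y\in\Omega$, and let $\Gamma$ be a rectifiable curve joining them in $\Omega_0$. It meets $E_j$ only for $j$ in a finite set $J$. For $j\in J$, take a slightly larger concentric cube $E_j'\subset B_j$ containing neither $x$ nor $y$. Follow $\Gamma$, and whenever it reaches one of these larger cubes, replace the portion up to its last visit to that cube by a shortest path on $\partial E_j'$.

Two points on the boundary of a cube are joined there by a path of length at most $C_N$ times their distance. Therefore
$$d_\Omega(x,y)\le C_N\operatorname{length}(\Gamma),\qquad d_\Omega(x,y)\le\operatorname{length}(\Gamma)+\frac{2C_N}{\delta}\sum_{j\in J}r_j.\tag{19}$$
The first inequality and (13) give $d_\Omega(x,y)\le C_N|x-y|$.

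Next let $\gamma$ be a rectifiable curve joining $x$ to $y$ in $\overline\Omega$, and fix $n$. Let $X$ be a smooth vector field which vanishes at $x$ and $y$, equals $-z$ at points $z$ near $\partial Q$, and equals $z$ minus the center of $E_j$ near $E_j$ for $j\le n$. For small $\varepsilon>0$, the map $z\mapsto z+\varepsilon X(z)$ sends $K_n$ into its interior and multiplies lengths by at most $1+O(\varepsilon)$.

Hence $x$ and $y$ are joined in the interior of $K_n$ by a polygonal line with vertices in $\Omega_0$, whose length exceeds that of $\gamma$ by as little as we wish. By (13), each side can be replaced by a curve in $\Omega_0$ of almost the same length. Such a curve stays close to the side, and so avoids $E_1,\dots,E_n$. The second inequality in (19) now gives
$$d_\Omega(x,y)\le\operatorname{length}(\gamma)+\frac{2C_N}{\delta}\sum_{j>n}r_j.$$
Letting $n\to\infty$, we obtain (2).

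*Step 4: conclusion in both cases.* Put
$$f=u+c,\qquad M=\max_{\overline\Omega}(u-v),\qquad\bar v=v+M+c-c'.$$
By (14), $M\ge-1$. By (13), $u$ is a subsolution of (12).

Let $p\in D^-\bar v(y)$. If $y\in Q$, then (17) gives $\bar v(y)+H(p)\ge v(y)+M+c\ge f(y)$. If $y\in\partial Q$, then (14) and (16) give
$$\bar v(y)+H(p)-f(y)\ge\kappa\rho-2-c'+\min H\ge0.$$
So $\bar v$ is a supersolution. Since $\max(u-\bar v)=c'-c>0$, comparison fails, and Lemma IV.1 provides two constrained solutions. □

## VI. NONUNIQUENESS IN A POLYHEDRON

Let $S=S_+\cup S_-$ be the S-shaped polygon in the plane given by
$$S_+=([0,2]\times[-1,1])\cup([1,2]\times[1,2])\cup([-2,2]\times[2,3]),\qquad S_-=-S_+.$$
Let $P\subset R^3$ be the interior of the pyramid $\{t(\xi,1):\xi\in S,\ 0\le t\le1\}$.

Since $S$ is a simple polygon, $P$ is bi-Lipschitz equivalent to a convex pyramid, and it is a Lipschitz domain near every boundary point except the origin. The set $P\times(0,1)^{N-3}$ satisfies (W), and it satisfies (G) by Example II.2. So every coercive outer convex Hamiltonian has a unique constrained solution there.

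**Theorem VI.1.** *Let $N\ge3$, and let $H\in C(R^N)$ be coercive and attain its minimum at exactly two points. Choose orthonormal coordinates in which the difference of these points is parallel to $e_1$, and let $\Omega=P\times(0,1)^{N-3}$. There is a continuous piecewise affine $f$ for which (12) has a continuum of constrained solutions.*

*Proof.* Let the minimum points be $q\pm\mu e_1$, with $\mu>0$. Replacing $u$ by $(u-q\cdot x)/\mu$ and $H(p)$ by $(H(q+\mu p)-\min H)/\mu$, we may assume that $H\ge0$ and that $H$ vanishes exactly at $\pm e_1$. The functions below depend only on $x_1,x_2,x_3$, and only the first three components of their subdifferentials will be used. We therefore write the proof for $N=3$.

Let $u=x_1$ on the cone over $S_+$ and $u=-x_1$ on the cone over $S_-$. Near each point of $\Omega$, the function $u$ is $x_1$, $-x_1$ or $|x_1|$. Hence $D^+u\subset\{e_1,-e_1\}$ in $\Omega$, and $u$ is a subsolution of (12) with $f=u$.

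Put $v=u+x_3$. We claim that
$$|p\pm e_1|\ge1/8\quad\text{for }y\in\overline\Omega,\ y_3<1,\ p\in D^-v(y).\tag{20}$$
By the symmetry $(x_1,x_2)\mapsto(-x_1,-x_2)$, it suffices to exclude $|p-e_1|<1/8$. In that case, since $|(\xi,1)|<4$ on $S$,
$$|p\cdot(\xi,1)-\xi_1|<1/2\quad\text{for all }\xi\in S.\tag{21}$$

If $y=0$, homogeneity gives $p\cdot(\xi,1)\le v(\xi,1)$ for all $\xi\in S$. For $\xi=(2,-2)\in S_-$, the left side exceeds $3/2$ and the right side equals $-1$, a contradiction.

If $y=t(\xi,1)$ with $0<t<1$, differentiation along the ray through $y$ gives $p\cdot(\xi,1)=v(\xi,1)$. For $\xi\in S_+$ this equals $\xi_1+1$, contradicting (21). So $\xi\in S_-$, and (21) becomes $1/4<\xi_1<3/4$. Then $\xi$ lies in the rectangle $[-2,2]\times[-3,-2]$. A short segment centered at $y$ and parallel to $e_1$ lies in $\overline\Omega$, and $v$ has slope $-1$ along it. Thus $p_1=-1$, again a contradiction. This proves (20).

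Choose $\kappa\in(0,1]$ such that $H(p)\ge\kappa$ whenever both $|p-e_1|$ and $|p+e_1|$ are at least $1/8$. For $0\le\lambda\le\kappa$, the function $v-\lambda$ is a supersolution of (12). Where $x_3<1$ this follows from (20), and where $x_3=1$ it follows from $v-\lambda\ge f$ and $H\ge0$.

Since $u-\lambda$ is a subsolution below $v-\lambda$, Lemma IV.1 gives a constrained solution $u_\lambda$ with
$$u-\lambda\le u_\lambda\le u-\lambda+x_3.$$
In particular $u_\lambda(0)=-\lambda$, so these solutions are all different. □

**Remarks.** (i) The failure of uniqueness in Theorems V.1 and VI.1 persists under small uniform perturbations of $H$ and $f$. It suffices to lower the subsolution and raise the supersolution by a small constant. In particular, $f$ may be taken to be a polynomial.

(ii) The closure of $P$ is starshaped with respect to the origin. So the strict starshapedness assumed in Theorem III.5 of [3] cannot be replaced by starshapedness of $\overline\Omega$.

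(iii) In the proof above, $u$ is the maximal subsolution, since $H\ge0$ and $f=u$. Consider the penalized equations of [3, §VII], posed in $R^N$ with a continuous penalty vanishing on $\overline\Omega$. By doubling of variables, their bounded uniformly continuous solutions lie below $v-\kappa$ on $\overline\Omega$. They therefore do not converge to the maximal subsolution.

(iv) The planar domains of Theorem V.1 have very irregular complements, while the interior of a simple polygon has the segment property. We do not know whether uniqueness can fail, for a coercive Hamiltonian, in a planar Jordan domain satisfying (W).
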